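# A Short Analysis of Spectral Translation Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short proofs of the guarantees stated by He, Ruan, and Huang for spectral translation synchronization. Their central result says that the first-order error is smallest for identical vertex weights and for edge weights inversely proportional to variance times squared length. We derive it from one linear equation and two orthogonal decompositions, and we describe all minimizers. We also prove their robust recovery theorem by a single induction. That theorem leaves its constants and its conditions on the reweighting schedule unspecified, and we make both explicit.

## 1. Introduction

Translation synchronization recovers camera locations from the directions between pairs of cameras. He, Ruan, and Huang [6] solve it through a weighted eigenvalue problem and support their method with three theorems.

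Theorems 1 and 2 of [6] identify the optimal weights, which is the result announced in its abstract. The original proof computes second moments of a random matrix. It then differentiates the resulting objective twice and studies its critical points. We show that these computations can be avoided. For each kind of weight, the error splits into a part that the weights cannot change and an orthogonal part that the optimal weights remove.

Theorem 3 of [6] concerns adversarial outliers. Its proof uses seven lemmas, assumes that all edges have comparable lengths, and omits the calculation that controls the weights across iterations. Our proof uses two short lemmas, includes that calculation, and makes no assumption on the ratio of edge lengths. Since the original statement asks only for "mild conditions" on the schedule, we have to supply precise ones. Section 5 explains what they cost.

Our theorems are numbered as in [6]. We use no result from that paper.

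## 2. Related Work

The relevant literature falls into three groups.

### 2.1. Translation synchronization

Spectral recovery of locations from directions goes back to Brand, Antone, and Teller [2]. The underlying matrix is the bearing Laplacian of rigidity theory [11, 12]. Guarantees under adversarial corruption are known for other methods, including ShapeFit [5] and the initialization of Cycle-Sync [9]. To our knowledge, [6] contains the only earlier proofs of the three theorems considered here.

### 2.2. Optimal weighting

The optimality of inverse-variance weights in linear regression is due to Aitken [1]. Kanatani [8] and Chernov and Lesort [4] establish first-order analogues in geometric fitting. The decomposition in our proof of Theorem 2 is the classical Gauss–Markov argument. Our contribution there is to reduce the eigenvalue problem to it and to settle the cases of equality.

### 2.3. Reweighting and spectral perturbation

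Our induction follows the pattern of Huang et al. [7] for one-dimensional synchronization, where the error is kept below a shrinking threshold. Mukhoty et al. [10] use a related stagewise analysis for robust regression. Lemma 1 is a standard absorption argument, which replaces the series expansions in [6]. See [3] for general row-wise perturbation bounds for eigenvectors.

## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

We are given a graph with $n$ vertices and edge set $\mathcal E$. The unknown locations form a vector $t=(t_i)\in\mathbb R^{3n}$, normalized by $\sum_i t_i=0$ and $\|t\|=1$. For an edge $e=(i,j)$ and $x\in\mathbb R^{3n}$, write $x_e=x_i-x_j=E_e^Tx$. The edge has length $d_e=\|t_e\|>0$ and direction $g_e=t_e/d_e$. The input on $e$ is a unit vector $v_e$ that makes an angle $\theta_e$ with $g_e$. The goal is to estimate $t$.

### 3.2. Approach Overview

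Both analyses start from the eigenvalue equation (Section 4.1). Differentiating it gives a weighted least-squares problem, which determines the optimal weights (Section 4.2). For the iterative algorithm (Section 4.3), we instead multiply the equation by the pseudo-inverse of the noiseless Laplacian. A single scalar then controls the error at every vertex and edge, and we track it through the iterations (Section 4.4).

### 3.3. Notations

Let $\mathcal N_i$ be the set of neighbors of $i$. Put $P_e=I_3-v_ev_e^T$ and $Q_e=I_3-g_eg_e^T$. Then $\|P_e-Q_e\|=\sin\theta_e$ and $\|P_et_e\|=d_e\sin\theta_e$, where $\|\cdot\|$ is the Euclidean or spectral norm.

For vectors and matrices with blocks of size three, put
$$\|x\|_\infty=\max_i\|x_i\|,\qquad \|A\|_1=\max_i\sum_j\|A_{ij}\|.$$
We have $\|Ax\|_\infty\le\|A\|_1\|x\|_\infty$. Applying this to eigenvectors gives $\|A\|\le\|A\|_1$ for symmetric $A$.

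## 4. Approach

This section states the results. The proofs follow the references.

### 4.1. Spectral Translation Synchronization

For edge weights $w_e$ and vertex weights $s_i>0$, define
$$L(w)=\sum_e w_eE_eP_eE_e^T,\qquad L^{gt}(w)=\sum_e w_eE_eQ_eE_e^T,\qquad S=\operatorname{diag}(s_i)\otimes I_3 .$$
Let $T=\{\mathbf 1\otimes c:c\in\mathbb R^3\}$ be the space of global translations, and let $K=T\oplus\mathbb Rt$. The estimate $u_4$ minimizes $x^TL(w)x$ subject to $x^TSx=1$ and $x\perp ST$. It satisfies
$$L(w)u_4=\lambda Su_4. \tag{1}$$
As is implicit in the analysis of [6], its sign is chosen so that $t^TSu_4\ge0$.

Write $L_0=L^{gt}(\mathbf 1)$. As in [6], we assume that its fifth smallest eigenvalue $\lambda_5^{gt}$ is positive. Equivalently, $\ker L^{gt}(w)=K$ for all positive $w$.

### 4.2. Local Stability Analysis

**Noise model.** Write $v_e=\sqrt{1-\|\xi_e\|^2}\,g_e+\xi_e$ with $\xi_e\perp g_e$. The $\xi_e$ are independent and circularly symmetric, with $\mathbb E\|\xi_e\|^2=\sigma_e^2>0$.

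The edge weights are positive. As in [6, Eq. (18)], the vertex weights satisfy $\sum_i s_it_i=0$, since otherwise $u_4$ misses $t$ even without noise. A common factor in the $s_i$ does not affect the relative error, and we fix it by $t^TSt=1$.

Let $du$ be the part of $u_4-t$ that is linear in $\xi=(\xi_e)$. The stability score in the infinitesimal regime of [6] is
$$f(w,s)=\mathbb E\|du\|^2 .$$

**Theorem 1.** *For every $w$, the unique minimizer of $f(w,\cdot)$ is $s=\mathbf 1$.*

*Proof:* See Sections A.1 and A.2. □

**Theorem 2.** *The weights $w^\star_e=1/(\sigma_e^2d_e^2)$ and their positive multiples are global minimizers of $f(\cdot,\mathbf 1)$. The minimum is $\frac12\operatorname{Tr}L^{gt}(w^\star)^\dagger$.*

*Proof:* See Sections A.1 and A.3. □

Proposition 9 of [6] asserts that there are no other critical points. This needs an assumption on the graph. Call a family of vectors $q_e\perp g_e$ a *stress* if $\sum_eE_eq_e=0$.

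**Proposition 1.** *The weights $w$ minimize $f(\cdot,\mathbf 1)$ if and only if $(q_e)\mapsto(q_ew_e/w_e^\star)$ maps stresses to stresses. If any two edges are linked by a chain of triangles in which consecutive triangles share an edge, then the minimizer is unique up to scale. On a nonplanar quadrilateral, every $w$ is a minimizer.*

*Proof:* See Section C.1. □

### 4.3. Iterative Spectral Translation Synchronization

The algorithm of [6] takes $S=I$ and a geometric schedule $\sigma_{\max}=\sigma_1\ge\dots\ge\sigma_{k_{\max}}=\sigma_{\min}>0$. Define the residual
$$\rho_e(x)=\big\|\,\|x_e\|v_e-x_e\big\|.$$
The initial estimate $x^0$ is $u_4$ for $w=\mathbf 1$. For $k\ge1$, the estimate $x^k$ is $u_4$ for
$$w_e=\frac{\sigma_k^2}{\sigma_k^2+\rho_e(x^{k-1})^2},$$
where weights of at most $0.01$ are replaced by zero. The output is $t^\star=x^{k_{\max}}$.

### 4.4. Robust Recovery Conditions

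**Noise model.** The edges split into inliers $\mathcal E^{\rm in}$ and outliers $\mathcal E^{\rm out}$, with neighbor sets $\mathcal N_i^{\rm in}$ and $\mathcal N_i^{\rm out}$. An inlier has $\theta_e\le\pi/2$ and $\sin\theta_e\le\epsilon$. Outliers are arbitrary.

We take the universal constants of [6] to be $c_1=1$, $c_2=16$, and $c_3=6$. The three noise measures of [6] are then
$$\begin{aligned}
\delta_1(\sigma)&=\max_i\big(\epsilon|\mathcal N_i^{\rm in}|+\sigma^2|\mathcal N_i^{\rm out}|\big),\\
\delta_2(\sigma)&=\max_i\Big(\epsilon\sum_{j\in\mathcal N_i^{\rm in}}d_{ij}+\sigma^2\sum_{j\in\mathcal N_i^{\rm out}}d_{ij}\Big),\\
\delta_3(\sigma)&=\epsilon^2\sum_{e\in\mathcal E^{\rm in}}d_e^2+\sigma^2\sum_{e\in\mathcal E^{\rm out}}d_e^2 .
\end{aligned}$$
Write $\delta_l^{\min}=\delta_l(\sigma_{\min})$, $\kappa=\|L_0^\dagger\|_1$, and $\kappa_e=\|E_e^TL_0^\dagger\|_1$. Note that $\kappa_e\le2\kappa$ and $1/\lambda_5^{gt}\le\kappa$.

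**Conditions on the schedule.** Put
$$D=\max_i\sum_{j\in\mathcal N_i}d_{ij},\qquad \mu=\max\Big\{\kappa,\ \Big(\kappa\max_i\sum_{j\in\mathcal N_i}\kappa_{ij}^2\Big)^{1/2}\Big\}.$$
Let $\mathcal E(\sigma)$ be the set of outliers with $0<\rho_e(t)<21\sigma$. These are the harmful ones that may survive truncation at scale $\sigma$. Let $m(\sigma)$ be the largest number of them at one vertex, and set
$$F(\sigma)=\epsilon D+2\sigma m(\sigma),\qquad \sigma_0=\tfrac12\max_e d_e.$$
We require that the scale not drop too quickly,
$$\sigma_k\ge24\mu F(\sigma_{k-1})\qquad(1\le k\le k_{\max}), \tag{C1}$$
and that it end low enough,
$$\sigma_{\min}\le1,\qquad 2\sigma_{\min}m(\sigma_{\min})+15\kappa D\sigma_{\min}^2|\mathcal E(\sigma_{\min})|\le\delta_2^{\min}. \tag{C2}$$

**Theorem 3.** *Suppose that*
$$16\big(\delta_1(1)+\delta_3(1)\big)\kappa<1 \tag{2}$$
*and that the schedule satisfies (C1) and (C2). Then, for every edge $e$,*
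$$\|t_e^\star-t_e\|\le\tfrac{11}2\,\delta_2^{\min}\kappa_e,\qquad \|t^\star-t\|_\infty\le\tfrac{11}2\,\delta_2^{\min}\kappa. \tag{3}$$
*In particular, the bounds of [6] hold:*
$$\|t_e^\star-t_e\|\le(1-\beta)\gamma\kappa_e+\beta d_e,\qquad \|t^\star-t\|_\infty\le(1-\beta)\gamma\kappa+\beta\|t\|_\infty, \tag{4}$$
*where*
$$\gamma=\frac{6\delta_2^{\min}}{1-6(\delta_1^{\min}+\delta_3^{\min})\kappa},\qquad 0\le\beta\le\frac{(\delta_1^{\min})^2}{2(\lambda_5^{gt}-\delta_1^{\min}-\delta_3^{\min})^2}.$$
*They hold for every such $\beta$, even with the last term of each bound deleted.*

*Proof:* See Section B. □

The remaining hypothesis of [6], $\delta_1(1)\le\lambda_5^{gt}/3$, follows from (2). The next proposition supplies schedules. Its parts (a) and (b) do not depend on the directions of the outliers.

**Proposition 2.** *Suppose that (2) holds and $\mu\max_i|\mathcal N_i^{\rm out}|\le1/192$.*

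*(a) Condition (C1) holds if $\sigma_k\ge\sigma_{k-1}/2$ for all $k\ge1$ and $\sigma_{\min}\ge48\mu\epsilon D$.*

*(b) Condition (C2) holds if $\sigma_{\min}=48\mu\epsilon D\le1$ and $40\kappa|\mathcal E^{\rm out}|\sigma_{\min}^2\le\epsilon$. Both inequalities are true for all small $\epsilon>0$.*

*(c) If $\epsilon=0$, a schedule as in (a) gives $t^\star=t$ once $\sigma_{\min}$ is small enough.*

*Proof:* See Section C.2. □

The default schedule of [6] starts at $1$ and has ratio about $0.79$, so it meets the ratio requirement in (a). Our last result shows that the hypotheses allow many outliers, and that (C2) cannot simply be omitted.

**Proposition 3.** *Place $N$ cameras at each corner of a fixed triangle, and join all cameras at different corners.*

*(a) We have $\mu=O(1/N)$. Hence, for small $\epsilon$, Proposition 2 allows a constant fraction of outliers at every vertex.*

*(b) Fix a large $N$ and let $\epsilon=0$. For every schedule with sufficiently small $\sigma_{\min}$, a single outlier can cause an error of order $\sigma_{\min}$, although the right sides of (4) are $O(\sigma_{\min}^2)$.*

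*Proof:* See Section C.3. □

## 5. Conclusions and Limitations

The optimal weights of [6] follow from two orthogonal decompositions, and its recovery bound follows from one induction.

Theorems 1 and 2 are proved in their original generality. Like the originals, they concern the first-order error.

Theorem 3 has the original hypotheses and error bounds, but (C1) and (C2) are our choice for the unspecified conditions. To lower the scale to the noise level against arbitrary outliers, Proposition 2 allows on the order of $1/\mu$ outliers per vertex, whereas (2) alone allows on the order of $1/\kappa$. If $\Delta$ is the maximum degree, then $\kappa\le\mu\le\kappa\max\{1,2\sqrt{\kappa\Delta}\}$, so these agree up to a constant when $\kappa\Delta$ is bounded. We do not know whether $\mu$ can be replaced by $\kappa$ in general. Finally, we bound the output after $k_{\max}$ updates and make no claim about the limit of an infinite iteration.

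# Supplementary Material

## A. Proofs of Theorem 1 and Theorem 2

### A.1. The Linearized Equation

At $\xi=0$ we have $u_4=t$ and $\lambda=0$. This eigenvalue is simple on $(ST)^\perp$, so $u_4$ and $\lambda$ are smooth in $\xi$ near zero. Since $\lambda\ge0$, its differential vanishes there. The differential of $P_et_e$ is $-d_e\xi_e$. Differentiating (1) and the two constraints on $u_4$ therefore gives
$$L^{gt}(w)\,du=\sum_e w_ed_eE_e\xi_e,\qquad du\perp SK. \tag{5}$$

### A.2. Proof of Theorem 1

The first equation in (5) does not involve $S$, and it determines $du$ up to an element of $K$. When $S=I$, the second condition selects the solution orthogonal to $K$, which is the shortest one. Thus $s=\mathbf 1$ minimizes $\|du\|$ for every $\xi$, and so it minimizes $f$.

Suppose that $s$ is also a minimizer. Since $\xi$ has nonsingular covariance on $H=\bigoplus_e g_e^\perp$, the linear maps $\xi\mapsto du$ for $s$ and for $\mathbf 1$ coincide. The latter has range $K^\perp$, because $\xi_e=Q_eh_e/d_e$ gives $du=h$ for any $h\perp K$. Hence $K^\perp\perp SK$, that is, $SK\subseteq K$.

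Now $T$ and $ST$ are three-dimensional subspaces of the four-dimensional space $K$, so they share a nonzero vector. This gives vectors $c\ne0$ and $c'$ with $s_ic=c'$ for all $i$. Thus the $s_i$ are equal. □

### A.3. Proof of Theorem 2

Define $z\in H$ and linear maps $B:\mathbb R^{3n}\to H$ and $W:H\to H$ by
$$z_e=\frac{\xi_e}{\sigma_e},\qquad (Bx)_e=\frac{Q_ex_e}{\sigma_ed_e},\qquad (Wq)_e=\frac{w_e}{w_e^\star}\,q_e .$$
Then $\ker B=K$ and $\mathbb E zz^T=\frac12I_H$. For $S=I$, equation (5) reads
$$B^TWB\,du=B^TWz,\qquad du\perp K.$$
Split $z$ orthogonally as $z=Bh+r$, where $h=B^\dagger z$ and $r\in\ker B^T$. Then
$$du=h+(B^TWB)^\dagger B^TWr.$$
Because the covariance of $z$ is a multiple of the identity, $h$ and $r$ are uncorrelated. Therefore
$$f(w,\mathbf 1)=\tfrac12\operatorname{Tr}(B^TB)^\dagger+\mathbb E\big\|(B^TWB)^\dagger B^TWr\big\|^2. \tag{6}$$
The first term is $\frac12\operatorname{Tr}L^{gt}(w^\star)^\dagger$, which does not depend on $w$. The second vanishes when $W$ is a multiple of the identity, since $B^Tr=0$. □

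## B. Proof of Theorem 3

Section B.1 states two lemmas, Section B.2 deduces the theorem, and Section B.3 proves the lemmas.

### B.1. Key Lemmas

The first lemma describes one eigenvector computation.

**Lemma 1.** *Let $L=L(w)$ with $w\ge0$, and suppose that $\kappa\|L-L_0\|_1\le\frac14$. Then the estimate for $S=I$ has the form $x=\alpha t+L_0^\dagger y$ with $0\le\alpha\le1$, where*
$$\|y\|_\infty\le2\|Lt\|_\infty,\qquad 1-\alpha^2\le6\kappa\,t^TLt .$$

The second bounds the ground truth by the same quantities that bound the error.

**Lemma 2.** *We have $d_e\le\kappa_eD$ and $\|t\|_\infty\le\kappa D$. Under (2), we also have $\epsilon D\le\frac87\delta_2^{\min}$.*

### B.2. Completing the Proof of Theorem 3

Let $L^{(k)}$ be the matrix from which $x^k$ is computed. We prove by induction that
$$\kappa\|L^{(k)}-L_0\|_1\le\tfrac14,\qquad \|L^{(k)}t\|_\infty\le F(\sigma_k). \tag{7}$$

For weights in $[0,1]$, the norm $\|w_eP_e-Q_e\|$ is at most $1$, since both matrices lie between $0$ and $I_3$. On an inlier it is also at most $\epsilon+1-w_e$. Summing along a block row and using (2), we obtain
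$$\kappa\|L(w)-L_0\|_1\le\tfrac18+2\kappa\max_i\sum_{j\in\mathcal N_i^{\rm in}}(1-w_{ij}). \tag{8}$$
We will also use
$$\|L(w)t\|_\infty\le\max_i\sum_{j\in\mathcal N_i}w_{ij}\|P_{ij}t_{ij}\|,\qquad t^TL(w)t=\sum_ew_e\|P_et_e\|^2\le\delta_3(1). \tag{9}$$
Inliers contribute at most $\epsilon D$ to the first sum. On every edge $\|P_et_e\|\le\rho_e(t)$, because the left side is the distance from $t_e$ to the line $\mathbb Rv_e$.

**Base case.** For $k=0$ all weights equal $1$. Every outlier has $\|P_et_e\|\le2\sigma_0$ and $\rho_e(t)\le4\sigma_0$. So (7) follows from (8) and (9).

**Induction step.** Assume (7) for $k-1$, and write $x=x^{k-1}$, $F=F(\sigma_{k-1})$, and $\sigma=\sigma_k$. Lemma 1 gives $\|x_e-\alpha t_e\|\le2\kappa_eF$. Together with (2) and (9), it also gives $1-\alpha^2\le\frac38$, so $\alpha\ge\frac12$. The residual is positively homogeneous and 2-Lipschitz in $x_e$. Hence
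$$|\rho_e(x)-\alpha\rho_e(t)|\le4\kappa_eF. \tag{10}$$
Put $p_e=\rho_e(x)/\sigma$. The new weights satisfy $1-p_e^2\le w_e\le1/(1+p_e^2)$, and $w_e=0$ if $p_e\ge10$.

On an inlier, Lemma 2 gives $\rho_e(t)=2d_e\sin(\theta_e/2)\le2\epsilon d_e\le2\kappa_eF$. By (10) and (C1),
$$p_e\le\frac{6\kappa_eF}{\sigma}\le\frac{\kappa_e}{4\mu},\qquad\text{so}\qquad \kappa\sum_{j\in\mathcal N_i^{\rm in}}(1-w_{ij})\le\frac{\kappa\sum_j\kappa_{ij}^2}{16\mu^2}\le\frac1{16}.$$
By (8), this proves the first half of (7).

On an outlier, (10) and (C1) give $\rho_e(t)\le2\rho_e(x)+16\kappa F\le(2p_e+1)\sigma$. Consequently,
$$w_e\rho_e(t)\le2\sigma,\qquad w_e\rho_e(t)^2\le5\sigma^2, \tag{11}$$
and both left sides vanish unless $e\in\mathcal E(\sigma)$. By (9), this proves the second half of (7).

**The output.** Let $L=L^{(k_{\max})}$ and $\sigma=\sigma_{\min}$. Since $d_{ij}^2\le2\|t_i\|^2+2\|t_j\|^2$ and $\|t\|=1$, inliers contribute at most $2\epsilon\delta_1(1)$ to $t^TLt$. By (11), outliers contribute at most $5\sigma^2|\mathcal E(\sigma)|$. Lemma 1 and (2) now give
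$$t^\star-t=L_0^\dagger y-(1-\alpha)t,\qquad \|y\|_\infty\le2F(\sigma),\qquad 1-\alpha\le\epsilon+30\kappa\sigma^2|\mathcal E(\sigma)|.$$
By Lemma 2, we obtain $\|t_e^\star-t_e\|\le\kappa_e\Gamma$ and $\|t^\star-t\|_\infty\le\kappa\Gamma$, where
$$\Gamma=3\epsilon D+4\sigma m(\sigma)+30\kappa D\sigma^2|\mathcal E(\sigma)|. \tag{12}$$
Lemma 2 and (C2) give $\Gamma\le(\frac{24}7+2)\delta_2^{\min}\le\frac{11}2\delta_2^{\min}$, which proves (3).

Finally, (2) and $\sigma_{\min}\le1$ imply $\delta_1^{\min}+\delta_3^{\min}<1/(16\kappa)\le\lambda_5^{gt}/16$. Hence $\gamma\ge6\delta_2^{\min}$ and $\beta\le1/450$. Thus $(1-\beta)\gamma\ge\frac{11}2\delta_2^{\min}$, and (4) follows. □

### B.3. Proofs of the Lemmas

#### B.3.1 Proof of Lemma 1

Write $x=\alpha t+h$ with $h\perp K$, so that $\|h\|^2=1-\alpha^2$. By minimality,
$$0\le\lambda=x^TLx\le t^TLt=t^T(L-L_0)t\le\frac1{4\kappa}.$$
Hence $R=L-L_0-\lambda I$ satisfies $\kappa\|R\|_1\le\frac12$. The equation $Lx=\lambda x$ can be written as
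$$L_0h=\alpha\lambda t+y,\qquad y=-\alpha Lt-Rh.$$
Since $L_0^\dagger t=0$, we get $h=L_0^\dagger y$. Thus $\|y\|_\infty\le\|Lt\|_\infty+\frac12\|y\|_\infty$, which is the first bound.

For the second, note that $\|L^{1/2}h\|\le\|L^{1/2}x\|+\|L^{1/2}t\|\le2\|L^{1/2}t\|$. Therefore
$$4\,t^TLt\ge h^TLh\ge\big(\lambda_5^{gt}-\|L-L_0\|\big)\|h\|^2\ge\frac3{4\kappa}(1-\alpha^2).\qquad\square$$

#### B.3.2 Proof of Lemma 2

For a unit vector $c$, consider the infinitesimal rotation $h_i=c\times t_i$. It is orthogonal to $K$, so $h=L_0^\dagger L_0h$. Moreover, $\|L_0h\|_\infty\le D$. Hence $\|c\times t_e\|\le\kappa_eD$ and $\|c\times t_i\|\le\kappa D$. Choosing $c$ perpendicular to $t_e$ or to $t_i$ gives the first two claims.

The outliers at a vertex therefore have total length at most $2\kappa D\,\delta_1(1)\le D/8$. At a vertex attaining $D$, the inliers have total length at least $7D/8$. This gives the last claim. □

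## C. Proofs of Propositions

These results are not used in Sections A and B.

### C.1. Proof of Proposition 1

In (6), the vector $r$ has nonsingular covariance on $\ker B^T$, and $(B^TWB)^\dagger$ is injective on the range of $B^T$. So $w$ is optimal exactly when $W$ preserves $\ker B^T$. This kernel differs from the space of stresses by an edgewise rescaling that commutes with $W$. The criterion follows.

A stress supported on a cycle carries a single vector around the cycle, and this vector must be orthogonal to every edge of the cycle. A triangle always has such a nonzero stress. For optimal $w$, the ratio $w_e/w_e^\star$ is therefore constant on each triangle, which gives the second claim.

A nonplanar quadrilateral, a standard example in bearing rigidity, has edges that span $\mathbb R^3$. It therefore has no nonzero stress. Then $B$ has rank $8=3\cdot4-4$, so $\lambda_5^{gt}>0$, and the criterion holds for every $w$. □

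### C.2. Proof of Proposition 2

For (a), we have $24\mu F(\sigma_{k-1})\le\sigma_{\min}/2+\sigma_{k-1}/4\le\sigma_k$. For (b), the two terms in (C2) are at most $\frac12\epsilon D$ and $\frac38\epsilon D$, and Lemma 2 applies. For (c), the set $\mathcal E(\sigma_{\min})$ is empty when $\sigma_{\min}$ is small enough, so $\Gamma=0$ in (12). □

### C.3. Proof of Proposition 3

(a) Let $L_\triangle$ be the noiseless Laplacian of the triangle, whose kernel has dimension four. Its block diagonal part $A$ is positive definite. With $\Pi=\mathbf 1\mathbf 1^T/N$, and after reordering coordinates,
$$L_0=N\big(L_\triangle\otimes\Pi+A\otimes(I-\Pi)\big),\qquad L_0^\dagger=\frac1N\big(L_\triangle^\dagger\otimes\Pi+A^{-1}\otimes(I-\Pi)\big).$$
Thus $\lambda_5^{gt}>0$ and $\kappa=O(1/N)$. Every degree is $2N$, so $\mu=O(1/N)$. The inequality $d_{ij}^2\le2\|t_i\|^2+2\|t_j\|^2$ gives $\delta_3(1)\le2\delta_1(1)$. The hypotheses of Proposition 2 therefore hold when $\epsilon$ and the fraction of outliers at each vertex are below a constant.

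(b) Tilt one edge by the angle $\theta=\eta\sigma_{\min}$, where $\eta>0$ is a small constant, and keep the other edges exact. All implied constants depend only on the fixed configuration.

For weights in $[0,1]$ we have $\|L(w)t\|_\infty=O(\theta)$. Whenever Lemma 1 applies, all residuals are therefore $O(\theta)$, and the next weights are $1-O(\eta^2)$. For small $\eta$, Lemma 1 then applies again. It applies to the initial weights, so the final weights are $1-O(\eta^2)$.

For the final matrix $L$, the norm $\|Lt\|$ is thus of order $\theta$, while $\lambda\le t^TLt=O(\theta^2)$. The identity $L(t-t^\star)=Lt-\lambda t^\star$ shows that $\|t^\star-t\|$ is at least a constant multiple of $\theta$. On the other hand, $\epsilon=0$ gives $\delta_l^{\min}=O(\sigma_{\min}^2)$ for $l=1,2,3$, so the right sides of (4) are $O(\sigma_{\min}^2)$. □
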